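\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Enc}{\mathcal{E}}
\newcommand{\Dec}{\mathcal{D}}
\newcommand{\Proc}{\mathcal{P}}
\newcommand{\Net}{\mathcal{S}}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of the Approximation Bound for\\ Structure-Preserving Operator Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Structure-preserving operator networks (SPONs) approximate an operator between function spaces by placing a neural network between two finite element spaces. Bouziani and Boull\'e bounded the error and the size of such a model for Lipschitz operators, using Yarotsky's approximation theorem and a count of the finite element degrees of freedom. We give an elementary proof that needs neither. The error bound already contains a term proportional to the norm of the input, so it is enough to sample the operator on one fixed finite set and its dyadic rescalings. The network is an explicit minimum of cones over these samples. The argument also yields a stronger statement: on fixed meshes, the same error bound with tolerance $\epsilon$ holds with $\mathcal{O}(\log(1/\epsilon)+1)$ parameters, and the power of $1/\epsilon$ in the original estimate disappears.
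\end{abstract}

\section{Introduction}

Many problems governed by partial differential equations require repeated evaluations of an operator $\G$ between infinite-dimensional function spaces. Operator learning replaces $\G$ by a model with finitely many parameters, and its approximation theory asks how many parameters a given accuracy requires \citep{kovachki2024}. The \emph{structure-preserving operator networks} (SPONs) of \citet{bouziani2024} are models of this kind, in which a neural network acts on finite element (FE) degrees of freedom.

The main theorem of \citet[Thm.~1]{bouziani2024} states that a SPON can approximate any Lipschitz operator up to two FE errors and a tolerance $\epsilon$, and bounds its number of parameters. The proof approximates the discretized operator, a function of $n$ variables, to uniform accuracy $\epsilon$ by a theorem of \citet{yarotsky2017}. This costs $\mathcal{O}(\epsilon^{-n}(\log(1/\epsilon)+1))$ parameters, and the exponent $n$ must then be estimated in terms of the mesh size.

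However, uniform accuracy is more than the theorem asks for. One of the FE errors is proportional to the norm of the input, so the network only needs a fixed \emph{relative} accuracy, down to inputs of norm $\epsilon$. Relative accuracy is invariant under scaling. A single finite set of sample points can therefore be reused at each dyadic scale between $\epsilon$ and $1$, and only the number of scales has to be counted.

\textbf{Main contributions.} This observation has two consequences.
\begin{enumerate}
\item We prove the SPON approximation bound in about a page. Apart from the textbook interpolation estimate for the FE spaces, the proof uses only the triangle inequality and basic facts about finite-dimensional spaces. It invokes no approximation theorem for neural networks, and estimates neither a covering number nor the dimension of an FE space.
\item We remove the power of $1/\epsilon$ from the parameter bound, under the same hypotheses and with the same error estimate. The result applies to shape-regular meshes whether or not they are quasi-uniform.
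\end{enumerate}

\section{Background and Related Work}

\textbf{Error analysis of SPONs.} Splitting the error into input, output, and network contributions is standard in operator learning \citep{kovachki2021,lanthaler2022}, and we keep this step from \citet{bouziani2024}. Theirs is the only earlier proof of the bound that we know of. It has three further ingredients, which we avoid. The first is \citet[Thm.~1]{yarotsky2017}, whose proof builds a partition of unity and emulates products through a sawtooth approximation of the square function. The second is a bound on $n$ in terms of the largest cell diameter. This does not follow from shape regularity alone: every partition of an interval is shape-regular, and it may have arbitrarily many small cells. The third is that the decoder has norm at most one, which depends on the normalization of the basis.

\textbf{Lipschitz functions and ReLU networks.} The minimum of cones used below is the Lipschitz extension formula of \citet{mcshane1934} and \citet{whitney1934}. \citet{beck2019} used it, in the form of a maximum, to construct ReLU approximations; see also \citet[Sec.~4.2]{jentzen2023}. Carrying the input and a running minimum through a narrow network is a device found in \citet{hanin2017}. Our Lemma~\ref{lem:cones} combines these two known ideas, and we claim no novelty for it. Applying such a lemma on a uniform grid would already replace Yarotsky's theorem. It would still require counting $\mathcal{O}(\epsilon^{-n})$ grid points and then bounding $n$, which needs an extra assumption on the mesh.

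\textbf{Geometric grading.} Repeating one finite grid at every power of two is how floating-point numbers achieve a fixed relative precision above the underflow threshold \citep[Chapt.~2]{higham2002}. Our contribution is to notice that the SPON bound has this same mixed relative and absolute form, so that graded samples make both of the counts above unnecessary.

\section{Method}

We work in the setting of \citet[Sec.~3.3]{bouziani2024}. The domains $\Omega_1\subset\R^{n_1}$ and $\Omega_2\subset\R^{n_2}$ are open and bounded, and $\|\cdot\|_s$ is the $H^s$ norm on the relevant domain. For $k_1,k_2\geq 0$, the inputs and outputs lie in
\[
\U=\{f\in H^{k_1}(\Omega_1):\|f\|_{k_1}\leq 1\},\qquad \V=H^{k_2}(\Omega_2).
\]
The conforming FE spaces $\U_{h_1}\subset H^{k_1}(\Omega_1)$ and $\V_{h_2}\subset\V$ have dimensions $n$ and $m$. They are built on regular meshes of sizes $h_1$ and $h_2$, from elements that satisfy the hypotheses of \citet[Thm.~4.4.4]{brenner2008}.

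We use these hypotheses only through the standard interpolation estimate \citep[Eq.~4.4.28]{brenner2008}, which is also the starting point of the original proof. The interpolation operators $P_\U:H^{k_1}(\Omega_1)\to\U_{h_1}$ and $P_\V:\V\to\V_{h_2}$ are linear, and there is a constant $c$, independent of $h_1$ and $h_2$, such that
\begin{equation}\label{eq:fe}
\begin{aligned}
\|f-P_\U f\|_{s}&\leq c\,h_1^{k_1-s}\|f\|_{k_1}, &\quad& f\in H^{k_1}(\Omega_1),\quad 0\leq s\leq k_1,\\
\|v-P_\V v\|_{s}&\leq c\,h_2^{k_2-s}\|v\|_{k_2}, && v\in H^{k_2}(\Omega_2),\quad 0\leq s\leq k_2.
\end{aligned}
\end{equation}
Taking $s=k_1$ and $s=k_2$ shows that $P_\U$ and $P_\V$ have norm at most $1+c$ on $H^{k_1}(\Omega_1)$ and $\V$, respectively.

\subsection{Structure-preserving operator network}

A SPON is a composition $\Net_\theta=\Dec\circ\Proc_\theta\circ\Enc:\U_{h_1}\to\V_{h_2}$ of the following maps.

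\textbf{Encoder and decoder.} Given bases $(\varphi_i)$ of $\U_{h_1}$ and $(\phi_i)$ of $\V_{h_2}$, these are $\Enc(f)=(\langle f,\varphi_i\rangle)_{1\leq i\leq n}$ and $\Dec(y)=\sum_{i=1}^m y_i\phi_i$. All that matters here is that $\Enc:\U_{h_1}\to\R^n$ and $\Dec:\R^m\to\V_{h_2}$ are linear bijections.

\textbf{Processor.} As in the original proof, $\Proc_\theta:\R^n\to\R^m$ is a ReLU network, that is, a composition of affine maps with $\sigma(t)=\max(t,0)$ applied componentwise between consecutive ones. We let $|\theta|$ count all the weights and biases, including those equal to zero.

\subsection{A minimum-of-cones processor}

We write $|\cdot|_p$ for the $\ell^p$ norm and $\dist$ for the $\ell^1$ distance. Suppose that $F:\R^n\to\R^m$ satisfies
\begin{equation}\label{eq:lip}
|F(x)-F(x')|_\infty\leq\lambda|x-x'|_1,\qquad x,x'\in\R^n.
\end{equation}
For a finite nonempty set $Z\subset\R^n$ of sample points, we define
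\begin{equation}\label{eq:cones}
\Proc_\theta(x)=\min_{z\in Z}q_z(x),\qquad q_z(x)=F(z)+\lambda|x-z|_1\mathbf{1},
\end{equation}
where $\mathbf{1}=(1,\dots,1)\in\R^m$ and the minimum is taken componentwise.

\begin{lemma}[Minimum of cones]\label{lem:cones}
The map \eqref{eq:cones} satisfies $|F(x)-\Proc_\theta(x)|_\infty\leq 2\lambda\dist(x,Z)$ for every $x\in\R^n$. It is a ReLU network with $|\theta|\leq 2w(w+1)|Z|$, where $w=2n+3m$.
\end{lemma}

\subsection{Approximation error}

Our main result follows by applying Lemma~\ref{lem:cones} to the discretized operator, with a sample set of the form
\begin{equation}\label{eq:samples}
Z=\bigcup_{j=0}^{\lfloor\log_2(1/\epsilon)\rfloor}2^{-j}Z_0,
\end{equation}
where the finite set $Z_0$ does not depend on $\epsilon$.

\begin{theorem}[Approximation bound]\label{thm:main}
Fix $0\leq s_1\leq k_1$, and suppose that $\G:H^{s_1}(\Omega_1)\to\V$ is Lipschitz with constant $L$. For each $0<\epsilon<1$, some SPON $\Net_\theta:\U_{h_1}\to\V_{h_2}$ with
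\begin{equation}\label{eq:size}
|\theta|<C_1(\log(1/\epsilon)+1)
\end{equation}
satisfies, for every $f\in\U$ and every $0\leq s_2\leq k_2$,
\begin{equation}\label{eq:error}
\|\G(f)-\Net_\theta(P_\U f)\|_{s_2}\leq C_3\left(h_1^{k_1-s_1}\|f\|_{k_1}+h_2^{k_2-s_2}\|\G(f)\|_{k_2}\right)+\epsilon.
\end{equation}
Here, $C_1$ is independent of $\epsilon$, and $C_3=1+c+c(1+c)L$ is independent of $h_1$, $h_2$, and $\epsilon$.
\end{theorem}

Since $\epsilon<1$, the bound \eqref{eq:size} implies
\[
|\theta|<C_1\,\epsilon^{-C_2/h_1^{k_1n_1}}(\log(1/\epsilon)+1)
\]
for every $C_2>0$. Hence, Theorem~\ref{thm:main} contains \citet[Thm.~1]{bouziani2024}. The last term of \eqref{eq:error} is written $\epsilon(h)$ in their statement and equals $\epsilon$ in their proof. In both versions, $C_1$ may depend on $\G$ and on the FE spaces. Appendix~\ref{sec:proof} contains the complete proofs of Lemma~\ref{lem:cones} and Theorem~\ref{thm:main}.

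\section{Conclusions}

The SPON approximation bound follows from one explicit formula and a scaling argument. The meshes determine a finite set of samples, and the tolerance only determines how many times this set is halved. The resulting processor has width at most $2n+3m$ and depth $\mathcal{O}(\log(1/\epsilon)+1)$.

\textbf{Limitations.} The logarithmic bound concerns fixed meshes. Our constant $C_1$ is proportional to a covering number of an $n$-dimensional set and grows rapidly under refinement, as does the constant that the original proof inherits from Yarotsky's theorem. There is therefore no conflict with lower bounds for learning general Lipschitz operators \citep{lanthaler2024}. Uniform accuracy $\epsilon$ for the discretized operator is a different requirement, which \eqref{eq:error} does not impose; Lemma~\ref{lem:cones} on a uniform grid provides it with $\mathcal{O}(\epsilon^{-n})$ parameters. Finally, like the original result, ours establishes the existence of a feedforward processor and does not address training or message-passing architectures.

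\begin{thebibliography}{13}

\bibitem[Beck et~al.(2019)]{beck2019}
C.~Beck, A.~Jentzen, and B.~Kuckuck.
Full error analysis for the training of deep neural networks.
arXiv:1910.00121, 2019.

\bibitem[Bouziani and Boull\'e(2024)]{bouziani2024}
N.~Bouziani and N.~Boull\'e.
Structure-preserving operator learning.
arXiv:2410.01065, 2024.

\bibitem[Brenner and Scott(2008)]{brenner2008}
S.~C. Brenner and L.~R. Scott.
\emph{The Mathematical Theory of Finite Element Methods}.
Springer, 3rd edition, 2008.

\bibitem[Hanin and Sellke(2017)]{hanin2017}
B.~Hanin and M.~Sellke.
Approximating continuous functions by ReLU nets of minimal width.
arXiv:1710.11278, 2017.

\bibitem[Higham(2002)]{higham2002}
N.~J. Higham.
\emph{Accuracy and Stability of Numerical Algorithms}.
SIAM, 2nd edition, 2002.

\bibitem[Jentzen et~al.(2023)]{jentzen2023}
A.~Jentzen, B.~Kuckuck, and P.~von Wurstemberger.
Mathematical introduction to deep learning: Methods, implementations, and theory.
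arXiv:2310.20360, 2023.

\bibitem[Kovachki et~al.(2021)]{kovachki2021}
N.~Kovachki, S.~Lanthaler, and S.~Mishra.
On universal approximation and error bounds for Fourier neural operators.
\emph{J. Mach. Learn. Res.}, 22(290):1--76, 2021.

\bibitem[Kovachki et~al.(2024)]{kovachki2024}
N.~B. Kovachki, S.~Lanthaler, and A.~M. Stuart.
Operator learning: Algorithms and analysis.
arXiv:2402.15715, 2024.

\bibitem[Lanthaler(2024)]{lanthaler2024}
S.~Lanthaler.
Operator learning of Lipschitz operators: An information-theoretic perspective.
arXiv:2406.18794, 2024.

\bibitem[Lanthaler et~al.(2022)]{lanthaler2022}
S.~Lanthaler, S.~Mishra, and G.~E. Karniadakis.
Error estimates for DeepONets: A deep learning framework in infinite dimensions.
\emph{Trans. Math. Appl.}, 6(1):tnac001, 2022.

\bibitem[McShane(1934)]{mcshane1934}
E.~J. McShane.
Extension of range of functions.
\emph{Bull. Amer. Math. Soc.}, 40:837--842, 1934.

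\bibitem[Whitney(1934)]{whitney1934}
H.~Whitney.
Analytic extensions of differentiable functions defined in closed sets.
\emph{Trans. Amer. Math. Soc.}, 36:63--89, 1934.

\bibitem[Yarotsky(2017)]{yarotsky2017}
D.~Yarotsky.
Error bounds for approximations with deep ReLU networks.
\emph{Neural Networks}, 94:103--114, 2017.

\end{thebibliography}

\appendix

\section{Approximation theory proof}\label{sec:proof}

\begin{proof}[Proof of Lemma~\ref{lem:cones}]
By \eqref{eq:lip}, we have $F(x)\leq q_z(x)\leq F(x)+2\lambda|x-z|_1\mathbf{1}$ componentwise. Minimizing over $z\in Z$ gives the error bound.

To build the network, we use the identities
\[
t=\sigma(t)-\sigma(-t),\qquad |t|=\sigma(t)+\sigma(-t),\qquad \min(a,b)=a-\sigma(a-b).
\]
We visit the points $z\in Z$ in turn, keeping the input $x$ and the running minimum $y$ as affine functions of the last hidden layer. For the first point, the layer $\sigma(\pm(x-z))$ provides $x$ and $y=q_z(x)$. For each later point, the layer $\big(\sigma(\pm(x-z)),\sigma(\pm y)\big)$ provides $x$, $y$, and $q_z(x)$, and then the layer $\big(\sigma(\pm x),\sigma(\pm y),\sigma(y-q_z(x))\big)$ provides $x$ and $\min(y,q_z(x))$. This gives $2|Z|-1$ hidden layers of width at most $w$, hence $2|Z|$ affine maps with at most $w(w+1)$ parameters each.
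\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The operator $\hat\G=P_\V\circ\G$ is Lipschitz from $H^{s_1}(\Omega_1)$ to $\V$ with constant $(1+c)L$. Linear maps on finite-dimensional spaces are bounded, so $F=\Dec^{-1}\circ\hat\G\circ\Enc^{-1}$ satisfies \eqref{eq:lip} for some $\lambda>0$, and $\|\Dec y\|_{k_2}\leq\beta|y|_\infty$ for some $\beta>0$ and all $y\in\R^m$. Set
\[
\eta=\min\big(1,h_1^{k_1-s_1}\big),\qquad \delta=\frac{\eta}{4\beta\lambda}.
\]
The set $K=\Enc P_\U(\U)$ is bounded in $\R^n$, so there is a finite set $Z_0$ with $\dist(x,Z_0)\leq\delta$ for all $x\in K$. None of these choices involves $\epsilon$. Define $Z$ by \eqref{eq:samples} and $\Proc_\theta$ by \eqref{eq:cones}. Since $|Z|<2|Z_0|(\log(1/\epsilon)+1)$, Lemma~\ref{lem:cones} gives \eqref{eq:size} with $C_1=4w(w+1)|Z_0|$.

Next, let $f\in\U$, and write $f_h=P_\U f$, $x=\Enc f_h$, and $r=\max(\|f\|_{k_1},\epsilon)\in[\epsilon,1]$. The integer $j=\lfloor\log_2(1/r)\rfloor$ is one of the indices in \eqref{eq:samples}, and $r\leq 2^{-j}<2r$. Thus $2^jf\in\U$, so $2^jx\in K$ by linearity, and
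\[
\dist(x,Z)\leq 2^{-j}\dist(2^jx,Z_0)\leq 2r\delta.
\]
Lemma~\ref{lem:cones} then yields
\begin{equation}\label{eq:network}
\|\hat\G(f_h)-\Net_\theta(f_h)\|_{k_2}=\big\|\Dec\big(F(x)-\Proc_\theta(x)\big)\big\|_{k_2}\leq 4\beta\lambda r\delta=\eta r\leq h_1^{k_1-s_1}\|f\|_{k_1}+\epsilon.
\end{equation}

Finally, let $u=\G(f)$, so that $P_\V u=\hat\G(f)$. For $0\leq s_2\leq k_2$, we have $\|\cdot\|_{s_2}\leq\|\cdot\|_{k_2}$, and therefore
\begin{align*}
\|u-\Net_\theta(f_h)\|_{s_2}
&\leq\|u-P_\V u\|_{s_2}+\|\hat\G(f)-\hat\G(f_h)\|_{k_2}+\|\hat\G(f_h)-\Net_\theta(f_h)\|_{k_2}\\
&\leq c\,h_2^{k_2-s_2}\|u\|_{k_2}+(1+c)L\,c\,h_1^{k_1-s_1}\|f\|_{k_1}+h_1^{k_1-s_1}\|f\|_{k_1}+\epsilon.
\end{align*}
The first term was bounded by \eqref{eq:fe}, the second by the Lipschitz continuity of $\hat\G$ and \eqref{eq:fe}, and the third by \eqref{eq:network}. This proves \eqref{eq:error}.
\end{proof}

\end{document}
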